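# Sharp bounds for the volume under the ROC surface under nonignorable verification bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections of the receiver operating characteristic (ROC) surface for verification bias rely on the missing at random (MAR) assumption, or on other identifying restrictions. We ask what partially verified data reveal when such restrictions are dropped. The disease probabilities of unverified subjects may be tied to those of verified subjects by any finite system of linear inequalities. This covers MAR, the marginal sensitivity model and the absence of assumptions. We obtain the exact set of compatible ROC surfaces and sharp bounds for the volume underneath (VUS). The bounds solve nonconvex problems in infinite dimension, yet can be computed to any accuracy in polynomial time. Our estimators of the bounds remain valid when either the disease or the verification regression is misspecified. They give uniformly valid confidence intervals with no condition on the optimizers. We derive their limit law, and show that they are efficient whenever a regular estimator exists. With three classes, unlike two, there may be none. Two analytic illustrations are included.

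**Keywords:** verification bias, nonignorable missingness, ROC surface, partial identification, sensitivity analysis.

## 1 Introduction

A continuous test $T$ for a disease with three ordered stages is assessed through its true class fractions (TCFs), the probabilities of correct classification at a pair of cut points. As the cut points vary, the TCFs trace the ROC surface. The VUS is the probability that three subjects, one from each class, are correctly ordered by $T$ [12].

Often the true class is ascertained only for selected subjects, and ignoring the selection causes verification bias. To Duc, Chiogna and Adimari [20] extended the estimators of Alonzo and Pepe [1] to the ROC surface and the VUS. They assumed MAR and parametric working models, and closed by calling for methods free of misspecification. Their later nearest-neighbor estimator [22] replaces the working models by smoothness, but retains MAR.

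MAR cannot be checked, and it generally fails when referral depends on unrecorded signs of disease. Existing nonignorable methods recover a single value of the parameter, either by fixing the strength of the selection [15] or through a joint parametric model [21]. The underlying question remains: which values of the VUS are compatible with the data when the selection is only known to lie in a given range?

For binary tests, such bounds go back to [11, 28]. For linear functionals there is a mature theory, including the doubly valid estimators of Dorn, Guo and Kallus [6] and methods based on conditional linear programs [3, 9]. Closest to our setting, Rambachan, Coston and Kennedy [13] treat a binary outcome. They bound true and false positive rates by linear-fractional programming and give convergence rates. Sharp bounds are also known for spread parameters [18], and for the two-class area when scores are binned [27]. To our knowledge, sharp bounds for the VUS under nonignorable verification have not been obtained.

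The VUS raises three new difficulties. It is a ratio of cubic forms, and its extremal configurations can be nonunique and involve arbitrarily many thresholds. Its quadratic remainder is controlled in total variation, a norm in which empirical measures do not converge. Finally, doubly robust estimates are signed measures, so they do not define a set of distributions over which to optimize.

We resolve these difficulties for any fixed number of classes. Theorem 3.2 reduces the identified set to finitely many monotone curves, whatever the covariates. Theorem 3.3 computes the global optima. Theorem 3.4 is a deterministic inequality that transfers bounds on linear functionals to the VUS. It yields the main result, Theorem 3.5, on validity, coverage, limit law and efficiency.

Several ingredients are borrowed. Support functions of identified sets are used in [4, 10]. Conservativeness through concavity is the idea of [6]. Limits given by maxima of Gaussian processes are familiar for optimal values [7, 17]. Other debts are noted where they arise.

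Section 2 sets up the problem and Section 3 develops the method. Section 4 gives two illustrations, Section 5 examines MAR without further restrictions, and Section 6 concludes. Technical steps are in the appendices.

## 2 Background

### 2.1 Notation and assumptions

There are $K\ge2$ classes, with $K=3$ the case of main interest. The status $D=(D_1,\dots,D_K)$ is one of the vertices $e_1,\dots,e_K$ of the probability simplex $\Delta$. Let $X=(T,A)$, where $A$ is an arbitrary covariate vector, and let $V$ indicate verification. We observe copies of $O=(X,V,VD)$, with law $P$. Put
$$\pi(X)=\Pr(V=1\mid X),\qquad \rho(X)=E(D\mid X,V=1),\qquad q(X)=E(D\mid X,V=0).$$
The law $P$ determines $\pi$ and $\rho$, but not $q$. We assume:

- **(A1)** $O_1,\dots,O_n$ are iid, and $T$ has a continuous distribution function.
- **(A2)** For some $c_0>0$, $\pi(X)\ge c_0$ and $\Pr(V=1,D_k=1)\ge c_0$ for every $k$.

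We identify a measure on $\mathbb R$ with its distribution function. The law of $(T,D)$ is the tuple $B=(B_1,\dots,B_K)$, where $B_k(t)=\Pr(T\le t,D_k=1)$ has mass $\theta_k$. For $K=3$, the TCFs are
$$B_1(c_1)/\theta_1,\qquad \{B_2(c_2)-B_2(c_1)\}/\theta_2,\qquad 1-B_3(c_2)/\theta_3 .$$

For any tuple $B$ of finite positive measures with masses $\theta_k>0$, take independent $W_k\sim B_k/\theta_k$ and define
$$\mu(B)=\Pr(W_1<\dots<W_K),\qquad g_{B,k}(t)=\frac{\varphi_k(t)-\mu(B)}{\theta_k}.$$
Here $\varphi_k(t)$ is the same probability with $W_k$ replaced by $t$. Thus $\mu$ is the VUS and $g_B=(g_{B,k})_k$ is its gradient. We write
$$\langle g,B\rangle=\sum_k\int g_k\,dB_k,\qquad \|B\|_\infty=\max_k\sup_t|B_k(t)|.$$

### 2.2 Sensitivity models

A *sensitivity model* is a convex polytope $\mathcal P\subset\Delta\times\Delta$ whose sections $\mathcal C(p)=\{q:(p,q)\in\mathcal P\}$ are nonempty for all $p\in\Delta$. It asserts that
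$$q(X)\in\mathcal C(\rho(X))\quad\text{almost surely.}\tag{2.1}$$
The main examples are the following.

1. *MAR:* $\mathcal C(p)=\{p\}$.
2. *The worst-case model:* $\mathcal C(p)=\Delta$.
3. *The marginal sensitivity model* [19]: $p_k/\Gamma\le q_k\le\Gamma p_k$ for all $k$, where $\Gamma\ge1$. Knowing the class then changes the odds of verification by a factor of at most $\Gamma$.
4. *Healthier unverified subjects:* $\sum_{j\le k}q_j\ge\sum_{j\le k}p_j$ for all $k$.

Intersections of these are again sensitivity models. The *sharp bounds* $L$ and $U$ are the infimum and supremum of the VUS over all laws of $(X,V,D)$ that induce $P$ and satisfy (2.1).

## 3 Proposal

### 3.1 Reduction to finitely many curves

The first step is a consequence of classical parametric linear programming [25]; see also [5]. Sums of sets are Minkowski sums.

**Lemma 3.1.** *The simplex $\Delta$ can be divided into finitely many full-dimensional polytopes, called cells, so that*
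$$\mathcal C(p)=\sum_{r=K+1}^R\lambda_r(p)\,Q_r,\qquad p\in\Delta.\tag{3.1}$$
*Here the $Q_r\subset\Delta$ are fixed polytopes. The functions $\lambda_r\ge0$ are continuous, affine on each cell, and sum to one.*

*Proof.* Let $(p^j,q^j)$ be the vertices of $\mathcal P$. For $y\in\mathbb R^K$,
$$H(p,y):=\max_{q\in\mathcal C(p)}y^\top q=\max\Big\{\sum_ja_j\,y^\top q^j:\ a\ge0,\ \sum_ja_jp^j=p\Big\}.$$
Cut $\Delta$ by all hyperplanes spanned by $K-1$ linearly independent vectors $p^j$. At an interior point of a piece, choose a primal and dual feasible basis of this program. The cone generated by the basis is bounded by cutting hyperplanes, so it contains the whole piece. Dual feasibility does not involve $p$. Hence $H(\cdot,y)$ is affine on every piece, for every $y$.

Take as cells the simplices of the barycentric subdivision of the pieces. Let $\lambda_r$ be the barycentric coordinate of a vertex of the subdivision, and $Q_r$ the section at that vertex. Both sides of (3.1) then have support function $H(p,\cdot)$. ∎

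Any representation with these properties can be used. The worst-case model needs one cell and the single polytope $\Delta$. MAR needs one cell, with $Q_{K+k}=\{e_k\}$ and $\lambda_{K+k}(p)=p_k$.

For the marginal sensitivity model with $K=3$, put
$$l_k=\max\{p_k/\Gamma,\ 1-\Gamma(1-p_k)\},\qquad u_k=\min\{\Gamma p_k,\ 1-(1-p_k)/\Gamma\}.$$
Then (3.1) holds with the seven faces of $\Delta$ and the weights
$$\lambda_{\{k\}}=l_k,\qquad \lambda_{\{j,k\}}=1-u_i-l_j-l_k,\qquad \lambda_{\{1,2,3\}}=\sum_k(l_k+u_k)-2,\tag{3.2}$$
where $\{i,j,k\}=\{1,2,3\}$. This is verified in Appendix A.

Set $Q_k=\{e_k\}$ for $k\le K$, and define the observable curves
$$G_k(t)=E\{VD_k\,\mathrm I(T\le t)\}\quad(k\le K),\qquad G_r(t)=E\{(1-V)\lambda_r(\rho(X))\,\mathrm I(T\le t)\}\quad(r>K).$$

A *family* is an $R$-tuple $Z$ of finite signed measures. We put $\|Z\|=\sum_r\sup_t|Z_r(t)|$, and write $|Z|$ for the sum of the total variations. For a positive family $G$, let
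$$\mathcal S(G)=\Big\{B:\ dB=\sum_rq_r(t)\,dG_r(t)\text{ for measurable }q_r:\mathbb R\to Q_r\Big\}.$$
Let $L(G)$ and $U(G)$ be the minimum and maximum of $\mu$ on $\mathcal S(G)$. With $H_r(y)=\max_{q\in Q_r}y^\top q$, define
$$h_Z(g)=\sum_r\int H_r(g(t))\,dZ_r(t).$$
This is linear in $Z$. For positive $G$ it is the support function: $h_G(g)=\max_{B\in\mathcal S(G)}\langle g,B\rangle$.

Finally, $\mathcal G$ denotes the step functions $g_k(t)=\sum_ja_{kj}\mathrm I(t\le t_j)$, with finitely many terms and $\sum_{k,j}|a_{kj}|\le1$. Constants $C$ depend only on $c_0$ and the representation (3.1).

**Theorem 3.2.** *The laws of $(T,D)$ compatible with $P$ and (2.1) are exactly the elements of $\mathcal S(G)$. The compatible values of the VUS form the interval $[L,U]=[L(G),U(G)]$.*

*Proof.* Given functions $q_r$, put $q(X)=\sum_{r>K}\lambda_r(\rho(X))q_r(T)$. This satisfies (2.1) and produces the corresponding element of $\mathcal S(G)$. Conversely, a compatible $B$ satisfies, for $g\in\mathcal G$,
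$$\langle g,B\rangle\le E\{Vg(T)^\top D+(1-V)H(\rho(X),g(T))\}=h_G(g).$$
So $B\in\mathcal S(G)$ by Lemma A.1(iii). The set is convex and compact, and $\mu$ is continuous on it (Lemmas A.1 and A.2). ∎

### 3.2 Estimation of the bounds

Let $\hat\rho$ and $\hat\pi$ be estimates of $\rho$ and $\pi$. For each $p\in\Delta$, choose by a fixed rule a cell $\operatorname{cell}(p)$ containing $p$. Let $\lambda_r^p$ be the affine function that agrees with $\lambda_r$ on that cell. Put $\hat\xi_k=VD_k$ for $k\le K$, and
$$\hat\xi_r=(1-V)\lambda_r(\hat\rho)+V\,\frac{1-\hat\pi}{\hat\pi}\,\{\lambda_r^{\hat\rho}(D)-\lambda_r(\hat\rho)\},\qquad r>K,$$
with $\hat\rho$ and $\hat\pi$ evaluated at $X$. Write $\xi_r$ for the same expression at the true $\rho$ and $\pi$. With $\mathbb P_n$ the empirical measure, define
$$\hat G_r(t)=\mathbb P_n\{\hat\xi_r\,\mathrm I(T\le t)\},\qquad \tilde G_r(t)=\sup_{s\le t}\hat G_r(s),\qquad d=\|\tilde G-\hat G\|.$$
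Under MAR, $\hat G_k+\hat G_{K+k}$ is the semiparametric efficient estimator of [20]. The running maximum $\tilde G$ is a positive family, and $d$ is the size of this correction.

With $\hat\Lambda=\sum_{k\le K}1/\mathbb P_n(VD_k)$, the proposed estimators are
$$\hat L=L(\tilde G)-5\hat\Lambda d,\qquad \hat U=U(\tilde G)+5\hat\Lambda d.\tag{3.3}$$
The term in $d$ protects against a wrong disease regression. It is negligible under the conditions for efficiency given below.

For the standard error, let
$$\hat\psi_B=\sum_rH_r(g_B(T))\,\hat\xi_r,\qquad \psi_B=\sum_rH_r(g_B(T))\,\xi_r .$$
Choose $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and set
$$\hat\sigma_U^2=\max\{\mathbb P_n\hat\psi_B^2:\ B\in\mathcal S(\tilde G),\ \mu(B)\ge U(\tilde G)-\delta_n\}.\tag{3.4}$$
Replacing $(\mu,g_B)$ by $(-\mu,-g_B)$ defines $\hat\sigma_L$. The same replacement turns each result below for the upper bound into one for the lower bound.

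### 3.3 Computation

**Theorem 3.3.** *Let $G'$ be a positive family on $n$ ordered points, with atoms of size $O(1/n)$, whose first $K$ masses are at least $c_0/2$. For $4/c_0\le m\le n$, the values $L(G')$ and $U(G')$ can be computed to within $O(1/m)$ in $O(n+m^{4K+1})$ operations. If $K=3$ and every $Q_r$ is a face of $\Delta$, then $O(n+m^4)$ operations suffice.*

*Proof.* Replace $G'_r$ by $\lfloor mG'_r\rfloor/m$. By Lemmas A.1 and A.2, this moves the bounds by $O(1/m)$. The new family consists of $O(m)$ tokens of mass $1/m$, each with a type $r$, and $O(1)$ tokens share a location.

List the tokens from left to right. A feasible $B$ assigns to token $j$ a point $q_j$ of its polytope. Ties carry weight $O(1/m)$, so
$$\mu(B)=\frac{\sum_{j_1<\dots<j_K}\prod_kq_{j_k,k}}{\prod_k\sum_jq_{j,k}}+O(1/m).\tag{3.5}$$

We may restrict the $q_j$ to vertices. For each type, write the successive $q_j$ as convex combinations of vertices. At each token, add these weights to a running balance, select the vertex with the largest balance, and subtract one from it. The balances stay above $-1$ and sum to zero, so they are bounded. Hence $B$ moves by $O(1/m)$ in $\|\cdot\|_\infty$.

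Suppose $K=3$ and the polytopes are faces, so each token receives a class. Fix the total number $n_3$ of tokens in class 3. Let the state record the numbers $x$ and $z$ of tokens already placed in classes 1 and 3. Placing the next token in class 2 adds $x(n_3-z)$ to the numerator of (3.5). The final state, which must have $z=n_3$, determines the denominator. For each of $O(m)$ values of $n_3$, this is a longest or shortest path problem in an acyclic graph of size $O(m^3)$.

In general, use the state $(\theta_1,\dots,\theta_K,N_1,\dots,N_K)$, starting from zero. With $N_0=1$, update simultaneously
$$\theta_k\leftarrow\theta_k+q_{j,k}/m,\qquad N_k\leftarrow N_k+N_{k-1}q_{j,k}/m .$$
The ratio in (3.5) is the final value of $N_K/\prod_k\theta_k$. States are bounded, and each update is $(1+1/m)$-Lipschitz in the maximum norm. After each token, retain one state per cube of side $m^{-2}$, the standard trimming device [26]. This leaves $O(m^{4K})$ states. By induction, each state reachable after $j$ tokens is within $jm^{-2}(1+1/m)^j=O(1/m)$ of a retained one. ∎

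Taking $m=\lceil\sqrt n\log n\rceil$ makes the numerical error $o(n^{-1/2})$. For three classes, in the worst-case or marginal sensitivity model, the cost is then $O(n^2\log^4n)$.

### 3.4 A comparison inequality

Sampling errors are small in $\|\cdot\|$ but not in total variation. We measure them by
$$\nu(Z)=\inf_Y\{\|Z-Y\|+|Y|^2\},$$
where $Y$ ranges over all families. For an empirical error, $\|Z\|$ has order $n^{-1/2}$, whereas $\nu(Z)$ has order at most $n^{-2/3}\sqrt{\log n}$ (Lemma B.1).

**Theorem 3.4.** *Let $G,G'$ be positive families whose first $K$ masses are at least $c_0/2$, and put $\Lambda'=\sum_{k\le K}1/G_k'(\mathbb R)$. Let $Z$ be a family with $\nu=\nu(Z)\le1$. Suppose that, for some $\tau\ge0$,*
$$h_G(g)+h_Z(g)\le h_{G'}(g)+\tau\qquad\text{for all }g\in\mathcal G.$$
*Then for every $B\in\mathcal S(G)$ there is $B'\in\mathcal S(G')$ with $\|B'-B\|_\infty\le\tau+C\sqrt\nu$ and*
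$$\mu(B')\ge\mu(B)+h_Z(g_B)-4\Lambda'\tau-C(\nu+\tau\sqrt\nu).\tag{3.6}$$
*Consequently, for any such $G,G'$ and any $Z$ with $\nu(Z)\le1$,*
$$\Big|U(G')-\max_{B\in\mathcal S(G)}\{\mu(B)+h_Z(g_B)\}\Big|\le C\{\|G'-G-Z\|+\nu(Z)\}.\tag{3.7}$$

*Proof.* Choose $Y$ such that $\eta=\|Z-Y\|$ and $y=|Y|$ satisfy $\eta+y^2\le2\nu$. Write $Y=Y^+-Y^-$ for its componentwise Jordan decomposition. Moving the negative part to the other side gives a comparison between positive families:
$$h_{G+Y^+}\le h_{G'+Y^-}+\tau+\eta\quad\text{on }\mathcal G.$$

Pick $b\in\mathcal S(Y^+)$ with $\langle g_B,b\rangle=h_{Y^+}(g_B)$. By Lemma A.1, there are $B'\in\mathcal S(G')$ and $b'\in\mathcal S(Y^-)$ with
$$\|B+b-B'-b'\|_\infty\le\tau+\eta .$$
The masses of $b$ and $b'$ sum to $y$, so $\|B-B'\|_\infty\le\tau+\eta+y$. Lemma A.2 now gives
$$\begin{aligned}
\mu(B')&\ge\mu(B'+b')-\langle g_{B'},b'\rangle-Cy^2,\\
\mu(B'+b')&\ge\mu(B)+h_{Y^+}(g_B)-Cy^2-4\Lambda'(\tau+\eta),\\
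\langle g_{B'},b'\rangle&\le h_{Y^-}(g_B)+Cy(\tau+\eta+y).
\end{aligned}$$
Since $h_Y(g_B)\ge h_Z(g_B)-C\eta$, inequality (3.6) follows. We also have
$$|h_Z(g_B)-h_Z(g_{B'})|\le C\eta+Cy\|B-B'\|_\infty\le C(\nu+\tau\sqrt\nu).\tag{3.8}$$

For (3.7), take $\tau=\|G'-G-Z\|$. One direction is (3.6). The other follows from (3.6) and (3.8) applied to $(G',G,-Z)$. ∎

The theorem requires no uniqueness, curvature or constraint qualification. Its hypothesis is one-sided, which is what allows for misspecification.

### 3.5 Asymptotic distribution theory

We add the following assumption.

- **(A3)** The functions $\hat\rho\in\Delta$ and $\hat\pi\in[c_0,1]$ are fitted on an independent sample.

With expectations over $X$ only, define
$$\beta_n=E\{|\hat\pi-\pi|\,|\hat\rho-\rho|\},\qquad \gamma_n=E\big[|\hat\rho-\rho|\,\mathrm I\{\rho\notin\operatorname{cell}(\hat\rho)\}\big].$$
The first is the usual product of errors. The second vanishes if there is a single cell. For the limit law only, we also assume:

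- **(A4)** The law $P$ is fixed, and $\rho(X)$ almost surely belongs to only one cell. The estimates $\hat\rho,\hat\pi$ are consistent in $L_2(P)$, and $\beta_n+\gamma_n=o_p(n^{-1/2})$.

Let $\mathcal M$ be the set of maximizers of $\mu$ on $\mathcal S(G)$. Write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and let $\mathbb G$ be the $P$-Brownian bridge.

**Theorem 3.5.** *Statements (a)–(c) hold along every sequence of laws satisfying (A1)–(A3) with a common $c_0$.*

**(a) Validity.** *We have $(U-\hat U)_++(\hat L-L)_+=O_p(n^{-1/2}+\beta_n)$.*

**(b) Sharpness.** *The errors $|\hat U-U|$ and $|\hat L-L|$ are $O_p(n^{-1/2}+\beta_n+\gamma_n)$. So is the Hausdorff distance between $\mathcal S(\tilde G)$ and $\mathcal S(G)$ in $\|\cdot\|_\infty$.*

**(c) Coverage.** *Suppose $\beta_n=o_p(n^{-1/2})$. Let $z$ be the upper $\alpha/2$ normal quantile and fix any $\epsilon>0$. Then the interval*
$$\big[\hat L-(z\hat\sigma_L+\epsilon)/\sqrt n,\ \ \hat U+(z\hat\sigma_U+\epsilon)/\sqrt n\big]$$
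*contains $[L,U]$ with probability at least $1-\alpha-o(1)$.*

**(d) Limit law and efficiency.** *If (A4) also holds, then*
$$\sqrt n(\hat U-U)=\max_{B\in\mathcal M}\mathbb G_n\psi_B+o_p(1)\ \xrightarrow{d}\ \max_{B\in\mathcal M}\mathbb G\psi_B .$$
*If all $\psi_B$, $B\in\mathcal M$, are almost surely equal to one function $\psi$, then $\hat U$ is regular and efficient in the nonparametric model for $O$, and $\hat\sigma_U^2\to E\psi^2$ in probability. Otherwise, no regular estimator of $U$ exists at $P$.*

*Proof.* Condition on the fitted functions. Let $\bar G=E\hat G$ and $Z=\hat G-\bar G$. For $r>K$,
$$E(\hat\xi_r\mid X)=(1-\pi)\lambda_r^{\hat\rho}(\rho)+\frac{\pi-\hat\pi}{\hat\pi}\{\lambda_r^{\hat\rho}(\rho)-\lambda_r^{\hat\rho}(\hat\rho)\}.\tag{3.9}$$
The last term has absolute mean at most $C\beta_n$.

The function $H(\cdot,y)$ is concave because $\mathcal P$ is convex. It therefore lies below its affine extension from any cell:
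$$H(\rho,y)\le\sum_{r>K}\lambda_r^{\hat\rho}(\rho)H_r(y).$$
Thus $h_G\le h_{\bar G}+C\beta_n$ on $\mathcal G$. By Lemma A.1(ii),
$$h_G+h_Z\le h_{\tilde G}+d+C\beta_n\quad\text{on }\mathcal G.\tag{3.10}$$
Moreover, $\lambda_r^{\hat\rho}(\rho)-\lambda_r(\rho)$ vanishes when $\rho\in\operatorname{cell}(\hat\rho)$, and is always bounded by $C|\hat\rho-\rho|$. Hence
$$\|\bar G-G\|\le C(\beta_n+\gamma_n).\tag{3.11}$$
By Lemma B.1, $\|Z\|=O_p(n^{-1/2})$ and $\nu=\nu(Z)=o_p(n^{-1/2})$.

(a) Fix $B^*\in\mathcal M$. Apply Theorem 3.4 to (3.10), obtaining $B'\in\mathcal S(\tilde G)$. Since $\hat\Lambda\ge4$, the coefficient $5\hat\Lambda-4\hat\Lambda-C\sqrt\nu$ of $d$ exceeds one with probability tending to one. On that event,
$$\hat U-U\ge h_Z(g_{B^*})+\{U(\tilde G)-\mu(B')\}+d-C(\beta_n+\nu).\tag{3.12}$$
The two middle terms are nonnegative, and $h_Z(g_{B^*})=n^{-1/2}\mathbb G_n\hat\psi_{B^*}=O_p(n^{-1/2})$.

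(b) Since each $G_r$ is nondecreasing, $\|\tilde G-G\|\le\|\hat G-G\|$ and $d\le2\|\hat G-G\|$. Apply (3.11) and Lemmas A.1 and A.2.

(c) The upper limit can fail only on the event $\{\hat U<U\}$. On that event, (3.12) forces both $d$ and $U(\tilde G)-\mu(B')$ to be $O_p(n^{-1/2})$. Up to an event of vanishing probability, $B'$ is then admissible in (3.4), and $\|B'-B^*\|_\infty=o_p(1)$. Thus $\hat\sigma_U\ge s-o_p(1)$ there, where $s^2=\operatorname{Var}\hat\psi_{B^*}$.

By (3.12), the failure probability is at most
$$\Pr(\mathbb G_n\hat\psi_{B^*}<-zs-\epsilon/2)+o(1).$$
If $s^2\le\alpha\epsilon^2/8$, Chebyshev's inequality bounds the first term by $\alpha/2$. Otherwise the Berry–Esseen theorem bounds it by $\alpha/2+O(n^{-1/2})$, since $\hat\psi_{B^*}$ is uniformly bounded. The lower limit is treated in the same way.

Part (d) is proved in Appendix B. ∎

If either regression is root-$n$ consistent in $L_1$, part (a) gives valid bounds at rate $n^{-1/2}$. They are also sharp if the correct regression is $\hat\rho$, or if there is a single cell. By (b), the whole set of compatible TCFs is then estimated at that rate, uniformly over cut points.

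The condition on $\gamma_n$ follows from a usual margin condition. If $\rho(X)$ is within distance $s$ of a cell not containing it with probability $O(s)$, then $\gamma_n=O(\sup|\hat\rho-\rho|^2)$. In the worst-case model no regression is fitted. There, the lower bound on $\pi$ is unnecessary and $\beta_n=\gamma_n=d=0$.

Two remarks concern implementation. First, $\nu$ is convex, so Lemma B.1, (3.10) and (3.11) survive averaging over a fixed number of folds. Parts (a), (b) and (d) therefore hold with cross-fitting.

Second, the proofs allow $\mathcal S(\tilde G)$ in (3.4) to be replaced by any set of positive tuples within Hausdorff distance $o(\delta_n)$. For $\delta_n=(\log n)^{-1/2}$, one can list the $n^{O(1)}$ vertex assignments of Theorem 3.3 with $m=\lceil\log n\rceil$. The whole interval is thus computable in polynomial time.

## 4 Two illustrations

With two classes, the nonregular alternative in Theorem 3.5(d) does not arise for nontrivial bounds.

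**Proposition 4.1.** *If $K=2$ and $0<L\le U<1$, then $\mu$ has a unique maximizer and a unique minimizer on $\mathcal S(G)$.*

*Proof.* Transform $T$ to be uniform on $(0,1)$. The $Q_r$ are points or segments, so the feasible class-2 measures are $B_2^0+b$ with $0\le b\le M$, where $M$ has density at most one. Writing $\theta=\theta_2$,
$$\mu(B)=\frac{\int t\,dB_2-\theta^2/2}{\theta(1-\theta)}.$$
For given $\theta$, the integral is uniquely maximized by filling $M$ from the right. Call its value $S(\theta)$. The threshold $S'(\theta)$ decreases at rate at least one, so $S(\theta)+\theta^2/2$ is concave. Therefore
$$S(\theta)-\theta^2/2-U\theta(1-\theta)=\{S(\theta)+\theta^2/2\}-(1-U)\theta^2-U\theta$$
is strictly concave. It is nonpositive and vanishes exactly at optimal $\theta$, which is thus unique. For the minimum, replace $T$ by $-T$. ∎

Both illustrations use the worst-case model with $K=3$.

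### 4.1 No fixed number of thresholds attains the upper bound

One might expect the VUS to be maximized by placing low, middle and high unverified test values in classes 1, 2 and 3. This is false.

Give each verified class probability $(1-\varepsilon)/3$, with continuous distribution functions $F_k$. Class 1 lies in $(0,1)$ and class 2 in $(1,2)$. Class 3 puts mass $3/4$ on $(0,1)$ and $1/4$ on $(2,3)$. Unverified subjects have probability $\varepsilon$ and are uniform on $(0,1)$. At $\varepsilon=0$, for $t\in(0,1)$,
$$\varphi_1(t)=1/4,\qquad \varphi_2(t)=F_1(t)\{1-F_3(t)\},\qquad \varphi_3(t)=0.$$

The monotone path $(F_1,1-F_3)$ runs from $(0,1)$ to $(1,1/4)$. Choose it as a staircase crossing the hyperbola $xy=1/4$ any prescribed number of times. The largest coordinate of the gradient then alternates strictly between classes 1 and 2 on that many closed intervals.

By Lemma A.2(ii), this pattern persists for every feasible $B$ when $\varepsilon$ is small. By Lemma A.2(iv), a maximizer assigns almost every unverified subject to a class with the largest gradient coordinate. Every maximizer therefore alternates between classes 1 and 2 on those intervals.

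### 4.2 A bound with no regular estimator

Let $T$ be uniform on $(0,30)$, divided into consecutive intervals as follows.

| Length | 2 | 1 | 9 | 6 | 9 | 1 | 2 |
|---|---|---|---|---|---|---|---|
| Class | 3 | 1 | 2 | unverified | 2 | 3 | 1 |

Give length $x_k$ of the unverified interval to class $k$, so that $x_1+x_2+x_3=6$. Then $\mu=N/\Pi$, where
$$N\ge9(1+x_3)+x_2+9(1+x_1)=72-8x_2,$$
$$\Pi=(3+x_1)(18+x_2)(3+x_3)\le(18+x_2)(12-x_2)^2/4 .$$
It follows that
$$9N-\Pi\ge x_2^2(6-x_2)/4\ge0 .$$
Equality holds at $(x_1,x_2,x_3)=(0,6,0)$ and at $(3,0,3)$. Hence $L=1/9$.

On the first interval, the influence functions for $-\mu$ at these two minimizers equal $10/9$ and $5/9$. By Theorem 3.5(d), $L$ has no regular estimator at this law. The interval in Theorem 3.5(c) remains valid.

## 5 Inference under MAR alone

The worst-case bounds also bear on the closing question of [20]. Without restrictions on the regressions, MAR cannot improve on them. The proof uses a standard random-labeling construction, in the spirit of [2, 14, 16].

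**Proposition 5.1.** *Let a closed random interval $I_n$ cover the VUS with probability at least $1-\alpha$ under every MAR law with continuous $T$, positive class probabilities and $\inf\pi>0$. Let $P$ satisfy (A1) and (A2), and let $[L,U]$ be its worst-case interval. Then $P^n(\mu_0\in I_n)\ge1-\alpha$ for every $\mu_0\in[L,U]$. In particular, the expected length of $I_n$ is at least $(1-\alpha)(U-L)$.*

*Proof.* Take a law $P^*$ of $(X,V,D)$ that induces $P$ and has VUS $\mu_0$. Verify each subject additionally with probability $\varepsilon$. This leaves the VUS unchanged and moves the sample law by at most $n\varepsilon$ in total variation. We may therefore assume $P^*(V=1\mid X,D)\ge\varepsilon$.

Divide the line into $J$ intervals of equal probability. In each, draw one label independently from the conditional law of $D$, and condition $P^*$ on that label within the interval. Under the resulting random law, $D$ is a function of $T$. So MAR holds, with $\pi\ge\varepsilon$.

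As $J\to\infty$, its VUS tends to $\mu_0$ in probability, by the law of large numbers and Lemma A.2(i). The averaged sample law is within $n^2/J$ of that under $P^*$, since the two agree when all observations fall in different intervals. Thus $\operatorname{dist}(\mu_0,I_n)\le\eta$ with probability at least $1-\alpha$, for every $\eta>0$. Let $\eta\downarrow0$, and integrate over $\mu_0$ for the last claim. ∎

## 6 Conclusions

The VUS can be studied without an identifying assumption on verification. For every polyhedral sensitivity model, its sharp bounds depend on finitely many curves, are computable in polynomial time, and admit uniformly valid root-$n$ inference under the usual product-rate condition. The MAR analysis of [20] is the case in which the two bounds coincide.

The number of classes is fixed throughout, and the constants, including that in (3.3), have not been optimized. No simulations are reported, so finite-sample behavior remains to be assessed. Nonpolyhedral sensitivity models are not covered.

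## Appendix A: Deterministic results

**Lemma A.1.** *Let $G,G'$ be positive families.*

*(i) The set $\mathcal S(G)$ is convex and compact in $\|\cdot\|_\infty$, and $\mathcal S(G+G')=\mathcal S(G)+\mathcal S(G')$.*

*(ii) For every family $Z$ and $g\in\mathcal G$, $|h_Z(g)|\le\|Z\|$.*

*(iii) If $\langle g,B\rangle\le h_G(g)+\tau$ on $\mathcal G$, then some $B'\in\mathcal S(G)$ has $\|B-B'\|_\infty\le\tau$. In particular, the Hausdorff distance between $\mathcal S(G)$ and $\mathcal S(G')$ is at most $\|G-G'\|$.*

*Proof.* (i) Convexity and additivity follow from convexity of the $Q_r$. The elements of $\mathcal S(G)$ are the functions $\sum_ra_r(G_r(t))$, where $a_r(0)=0$ and all difference quotients of $a_r$ lie in $Q_r$. In one direction, take $a_r(u)=\int_0^uq_r(G_r^{-1}(v))\,dv$. In the other, the linear inequalities defining $Q_r$ pass from increments to the density with respect to $G_r$. The admissible $a_r$ form a compact set by the Arzelà–Ascoli theorem.

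(ii) The function $H_r$ vanishes at zero and is 1-Lipschitz for the $\ell_1$ norm. So $H_r(g(t))=\sum_jb_j\mathrm I(t\le t_j)$ with $\sum_j|b_j|\le1$.

(iii) Evaluate all measures at finitely many points $t_j$. By separation and the duality of $\ell_1$ and $\ell_\infty$, some $B'\in\mathcal S(G)$ is within $\tau$ of $B$ at these points. Compactness gives one $B'$ that works for all $t$. The last claim follows from (ii). ∎

**Lemma A.2.** *Let $B,B'$ be positive tuples with all masses at least $c_0/4$.*

*(i) $|\mu(B)-\mu(B')|\le4\|B-B'\|_\infty\sum_k1/\theta_k'$.*

*(ii) We have $\langle g_B,B\rangle=0$ and $\sup_t|g_B(t)-g_{B'}(t)|\le C\|B-B'\|_\infty$. The supremum and variation of $g_B$ are at most $C$, and $|h_Z(g_B)|\le C\|Z\|$.*

*(iii) If $b$ is a positive tuple of total mass $y$, then $|\mu(B+b)-\mu(B)-\langle g_B,b\rangle|\le Cy^2$.*

*(iv) If $B$ maximizes $\mu$ on $\mathcal S(G)$, then $h_G(g_B)=\langle g_B,B\rangle=0$.*

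*Proof.* (i) The normalized distribution functions differ by at most $2\|B-B'\|_\infty/\theta_k'$. Replace them one at a time. Given the other variables, the ordering event confines $W_k$ to an interval, which costs a further factor of two.

(ii) The identity holds because $\int\varphi_k\,dB_k=\theta_k\mu(B)$. The argument for (i) applies to $\varphi_k(t)$, uniformly in $t$. Each $\varphi_k$ is a mixture of indicators of intervals, so its variation is at most two. Hence $H_r\circ g_B$ has bounded variation, and integration by parts bounds $h_Z(g_B)$.

(iii) If $b_k$ has mass $y_k$, the normalized $k$th measure changes by a mixture of weight $y_k/(\theta_k+y_k)$. Expand $\mu$, which is multilinear in the normalized measures.

(iv) For $B''\in\mathcal S(G)$, scale invariance and convexity give $\mu(B+sB'')\le\mu(B)$ for $s>0$. Letting $s\downarrow0$ in (iii) yields $\langle g_B,B''\rangle\le0$. ∎

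**Verification of (3.2).** The numbers $l_k,u_k$ are the extreme values of $q_k$ on $\mathcal C(p)$, so $\mathcal C(p)=\{q\in\Delta:l\le q\le u\}$. Evaluating at a point with $q_i=u_i$ shows that $\lambda_{\{j,k\}}\ge0$.

Put $\kappa=1/(1+\Gamma)\le1/2$ and $f(x)=\min(x,\kappa)+(x-1+\kappa)_+$. Substitution gives
$$\lambda_{\{1,2,3\}}=(\Gamma-\Gamma^{-1})\Big\{\sum_kf(p_k)-2\kappa\Big\}.$$
If all $p_k\le\kappa$, the sum equals $1\ge2\kappa$. If, say, $p_1>\kappa$, then
$$f(p_1)=\kappa+(p_1-1+\kappa)_+,\qquad f(p_2)+f(p_3)\ge\min(1-p_1,\kappa)=\kappa-(p_1-1+\kappa)_+ .$$
So all weights are nonnegative. They sum to one, and are affine on the cells cut out by the lines $p_k=\kappa$ and $p_k=1-\kappa$.

The faces containing $e_k$ have total weight $u_k$. Hence the weighted sum of faces lies in $\mathcal C(p)$. If $y_i\ge y_j\ge y_k$, its support function at $y$ is
$$y_j+(y_i-y_j)u_i-(y_j-y_k)l_k .$$
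This also bounds $y^\top q$ on $\mathcal C(p)$, so the two sets coincide. ∎

## Appendix B: Asymptotic distribution results

We use two standard empirical process facts. First, for square-integrable $f$,
$$E\sup_t|\mathbb G_n\{f\,\mathrm I(T\le t)\}|\le C(Ef^2)^{1/2}\tag{B.1}$$
by [24, Theorem 2.14.1]. Second, the functions $f(T)\xi_r$, with the supremum and variation of $f$ bounded by a constant, form a Donsker class [23, Examples 19.11 and 19.20].

**Lemma B.1.** *Uniformly under (A1)–(A3), $\|Z\|=O_p(n^{-1/2})$ and $\nu(Z)=O_p(n^{-2/3}\sqrt{\log n})$.*

*Proof.* The $\hat\xi_r$ are bounded, so the first claim follows from (B.1).

Divide the line into $J=\lceil n^{1/3}\rceil$ intervals $I_j$ of equal $T$-probability. Let $Y_r$ place mass $Z_r(I_j)$ at a point of $I_j$. Since $EZ_r(I_j)^2\le C/(nJ)$, the Cauchy–Schwarz inequality gives $E|Y|^2\le CJ/n$. Also,
$$\|Z-Y\|\le2\sum_r\max_j\sup_t|Z_r(I_j\cap(-\infty,t])|.$$

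Divide each $I_j$ into $n$ intervals of equal probability. Over their endpoints, Bernstein's inequality bounds the right side by $O_p(\sqrt{\log n/(nJ)})$. The probability that any small interval contains five observations is at most $n/J^4\to0$. Values between endpoints therefore add only $O_p(1/n)$. ∎

**Proof of Theorem 3.5(d).**

*Step 1: linearization.* By (A4), the set where $\operatorname{cell}(\hat\rho)\ne\operatorname{cell}(\rho)$ has probability $o_p(1)$. So $\hat\xi_r\to\xi_r$ in $L_2(P)$. By (B.1) and (3.11), uniformly in $t$,
$$\sqrt n\,Z_r(t)=\mathbb G_n\{\xi_r\mathrm I(T\le t)\}+o_p(1),\qquad \|\hat G-G-Z\|=o_p(n^{-1/2}).\tag{B.2}$$

*Step 2: the correction $d$ is negligible.* Only $r>K$ matters. We claim that $\xi_r=0$ almost surely on the set where $E(\xi_r\mid X)=(1-\pi)\lambda_r(\rho)$ vanishes. This is clear where $\pi=1$.

Where $\lambda_r(\rho)=0$, the affine function $\lambda_r^\rho$ is nonnegative near $\rho$ in $\Delta$, because $\rho$ lies in only one cell. It vanishes at $\rho$, so it is nonnegative on all of $\Delta$. Since $E\{\lambda_r^\rho(D)\mid X,V=1\}=0$, the claim follows.

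Thus the finite measure $I\mapsto E\{\xi_r^2\mathrm I(T\in I)\}$ is absolutely continuous with respect to $G_r$. Taking suprema over intervals $I$, (B.2) gives
$$\sqrt n\,d\le\sum_{r>K}\sup_I\big[\,|\mathbb G_n\{\xi_r\mathrm I(T\in I)\}|-\sqrt n\,G_r(I)\big]_++o_p(1).$$
For fixed $\delta>0$, intervals with $G_r(I)\ge\delta$ contribute zero with probability tending to one. On the other intervals, $E\{\xi_r^2\mathrm I(T\in I)\}$ tends to zero uniformly as $\delta\downarrow0$. Asymptotic equicontinuity now gives $d=o_p(n^{-1/2})$.

*Step 3: the limit law.* By (3.7), Lemma B.1, (B.2) and Lemma A.2(ii),
$$\sqrt n(\hat U-U)=\max_{B\in\mathcal S(G)}\big[\sqrt n\{\mu(B)-U\}+\mathbb G_n\psi_B\big]+o_p(1).$$
The process $B\mapsto\mathbb G_n\psi_B$ is bounded in probability and asymptotically equicontinuous on the compact set $\mathcal S(G)$. Outside any neighborhood of $\mathcal M$, the first term tends uniformly to $-\infty$. This proves the expansion and the weak limit.

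Likewise, by part (b), every $B$ admissible in (3.4) is within $o_p(1)$ of $\mathcal M$. This gives consistency of $\hat\sigma_U^2$ when $\psi$ is unique.

*Step 4: efficiency.* Let $dP_s=(1+sf)\,dP$, with $f$ bounded and centered. Uniformly in $X$,
$$\rho_s=\rho+sE\{f(D-\rho)\mid X,V=1\}+O(s^2).$$
By (A4) and dominated convergence, the curves under $P_s$ equal $G+s\dot G+o(s)$ in $\|\cdot\|$, where $\dot G_r(t)=E\{f\xi_r\mathrm I(T\le t)\}$. Since $\nu(s\dot G)=O(s^2)$, (3.7) and compactness give
$$U(P_s)-U(P)=k(s)+o(s),\qquad k(s)=\max_{B\in\mathcal M}sE(f\psi_B).$$
For $B\in\mathcal M$, Lemma A.2(iv) gives $E\psi_B=h_G(g_B)=0$. If $\psi$ is unique, it is therefore the efficient influence function. An estimator asymptotically linear in that function is regular and efficient [23, Lemma 25.23].

*Step 5: nonexistence of regular estimators.* Suppose $\psi_B\ne\psi_{B'}$ for some $B,B'\in\mathcal M$, and take $f=\psi_B-\psi_{B'}$. Then $k$ has a corner at zero. We follow Hirano and Porter [8].

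The submodel is locally asymptotically normal. By [23, Theorem 7.10], a regular estimator would yield a randomized statistic $W$ in the experiment $N(s,1/Ef^2)$ such that the law of $W-k(s)$ does not depend on $s$. Hence
$$E_se^{iuW}=e^{iuk(s)}\chi(u),$$
where $\chi(u)\ne0$ for small $u$. The left side is differentiable in $s$. For small $u\ne0$, the right side is not differentiable at $s=0$, a contradiction. ∎

## References

1. Alonzo, T. A. and Pepe, M. S. (2005). Assessing accuracy of a continuous screening test in the presence of verification bias. *J. R. Stat. Soc. C* 54, 173–190.
2. Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14, 3487–3524.
3. Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.
4. Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of partially identified models. *Econometrica* 76, 763–814.
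5. Billera, L. J. and Sturmfels, B. (1992). Fiber polytopes. *Ann. of Math.* 135, 527–549.
6. Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.
7. Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 377–412.
8. Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.
9. Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
10. Kaido, H. and Santos, A. (2014). Asymptotically efficient estimation of models defined by convex moment inequalities. *Econometrica* 82, 387–413.
11. Kosinski, A. S. and Barnhart, H. X. (2003). A global sensitivity analysis of performance of a medical diagnostic test when verification bias is present. *Stat. Med.* 22, 2711–2721.
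12. Nakas, C. T. and Yiannoutsos, C. T. (2004). Ordered multiple-class ROC analysis with continuous measurements. *Stat. Med.* 23, 3437–3449.
13. Rambachan, A., Coston, A. and Kennedy, E. H. (2022). Robust design and evaluation of predictive algorithms under unobserved confounding. arXiv:2212.09844.
14. Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.
15. Rotnitzky, A., Faraggi, D. and Schisterman, E. (2006). Doubly robust estimation of the area under the receiver-operating characteristic curve in the presence of verification bias. *J. Amer. Statist. Assoc.* 101, 1276–1288.
16. Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.
17. Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30, 169–186.
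18. Stoye, J. (2010). Partial identification of spread parameters. *Quant. Econ.* 1, 323–357.
19. Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101, 1619–1637.
20. To Duc, K., Chiogna, M. and Adimari, G. (2015). Bias-corrected methods for estimating the receiver operating characteristic surface of continuous diagnostic tests. arXiv:1510.03225.
21. To Duc, K., Chiogna, M. and Adimari, G. (2016). Estimation of the volume under the ROC surface in presence of nonignorable verification bias. arXiv:1610.08805.
22. To Duc, K., Chiogna, M. and Adimari, G. (2020). Nonparametric estimation of ROC surfaces under verification bias. *REVSTAT* 18, 697–720.
23. van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
24. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
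25. Walkup, D. W. and Wets, R. J.-B. (1969). Lifting projections of convex polyhedra. *Pacific J. Math.* 28, 465–475.
26. Woeginger, G. J. (2000). When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* 12, 57–74.
27. Xu, H. and Tan, T. (2026). Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458.
28. Zhou, X.-H. (1993). Maximum likelihood estimators of sensitivity and specificity corrected for verification bias. *Comm. Statist. Theory Methods* 22, 3177–3198.
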